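\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\Sint}{\mathcal S_I}
\newcommand{\Ster}{\mathcal S_T}

\title{A Short Proof of the Computational Benefits\\ of Intermediate Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewards on subgoals can shorten the planning needed to reach a goal. Zhai, Baek, Zhou, Jiao and Ma made this precise for value iteration in deterministic Markov decision processes with one-way subgoals. Their two main theorems say when a greedy agent walks to the closest subgoal, and when it takes a shortest path to the goal. We derive both theorems, in slightly stronger form, from one inequality about the first reward on a greedy path. The proof needs no formula for the value function, no summation of rewards, and no case distinction on the number of iterations or on the ratio of the rewards. We also show that our conditions on the rewards are tight, and that they can be dropped if the agent only has to reach the goal.
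\end{abstract}

\section{Introduction}

Goal-reaching tasks in reinforcement learning (RL) are usually modeled as Markov decision processes (MDPs) \citep{puterman,sutton}. If only the goal is rewarded, value iteration must carry that reward all the way back to the initial state before the agent knows where to go. \citet{zhai} showed that rewarding \emph{one-way} subgoals, which cannot be visited twice, replaces this distance by the distance between subgoals. Their main results, Theorems 4.3 and 4.4 of their paper, treat the multi-path setting, where different routes to the goal pass through different subgoals. The original proofs, which are the only ones we know of, run through a long case analysis. This paper gives a short proof.

\subsection{A Motivating Example}

Consider an agent at a fork, with discount factor $\gamma=0.9$ and a reward of $1$ for each subgoal. The left road has a subgoal at step $1$, and the right road has subgoals at steps $2$ and $4$. The goal is far away on both. An agent that looks one step ahead turns left. An agent that looks four steps ahead turns right, because $0.9+0.9^3>1$. So the greedy action depends on how many rewards are in view, and the exact value function can be complicated. The theorems, however, speak only about the \emph{first} reward that the agent collects. This suggests a question:

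\begin{center}
\emph{Can we locate the first reward on a greedy path without computing the value function?}
\end{center}

\subsection{Our Approach and Main Results}

Let $W_k(x)=r(x)+\gamma V_k(x)$ be the value of arriving at a state $x$ after $k$ iterations. Whenever a greedy agent leaves an unrewarded state, $W_k$ grows by a factor of at least $1/\gamma$. Suppose that a rewarded state $z$ lies at distance $d\le k+1$ from the start. It follows that the agent meets a first rewarded state $y$, at some step $t$, and that
\begin{equation}\label{eq:key}
    \gamma^{d}\,r(z)\;\le\;\gamma^{t}\,W_k(y).
\end{equation}
An upper bound on $W_k(y)$ is therefore an upper bound on $t$. We obtain the bound on $W_k(y)$ from the same growth property, applied to a path that starts at $y$.

\paragraph{Our Contributions}
\begin{enumerate}
    \item We prove both main theorems of \citet{zhai} from \eqref{eq:key}, under weaker hypotheses. The complete argument consists of the elementary facts \eqref{eq:mono} and \eqref{eq:lower}, the two lemmas of Appendix~\ref{app:lemmas}, and one paragraph for each theorem.
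    \item We show that our conditions on the rewards cannot be relaxed. Tightness was left as future work by \citet{zhai}.
    \item We observe that the greedy agent reaches the goal for arbitrary positive, possibly unequal, rewards.
\end{enumerate}
The model and the reward thresholds are due to \citet{zhai}. The growth property is a form of the classical policy improvement argument; see Section~\ref{sec:related}.

\subsection{Organization of this Paper}

Sections~\ref{sec:background} and~\ref{sec:states} set up the model. Section~\ref{sec:main} states the results and checks that they contain the original ones; statements 4.1--4.4 carry the same numbers as in \citet{zhai}. Section~\ref{sec:tight} treats tightness, and Section~\ref{sec:discussion} discusses earlier work. The proofs are in the appendices and use no outside results.

\section{Background and Problem Formulation}\label{sec:background}

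\subsection{Assumptions of the MDP}

The MDP has a finite state space $\mc S$, a finite action space $\mc A$, and a discount factor $\gamma\in(0,1)$. It is deterministic: action $a$ moves the agent from $s$ to a successor $s_a$ and earns the reward $r(s_a)\ge0$. An episode starts at a non-terminal state $s_0$ and ends in the set $\Ster$ of terminal states, which can be reached from every non-terminal state.

A path $x_0,x_1,\dots$ \emph{enters} $x_t$ at step $t\ge1$. Its starting point does not count as entered. The distance $D(s,X)$ from $s$ to a state or set $X$ is the earliest step at which some path from $s$ enters $X$, or $\infty$ if none does. We use the convention $\gamma^\infty=0$.

\subsection{Value Iteration and Greedy Paths}

Synchronous value iteration starts from $V_0=0$, keeps $V_k=0$ on $\Ster$, and for non-terminal $s$ sets\footnote{\citet{zhai} also write $Q_0=0$. Read literally, this delays the iteration by one step. We prove our results for $k\ge d-1$ where they ask for $k\ge d$, so both readings are covered.}
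\begin{equation}\label{eq:svi}
    Q_k(s,a)=r(s_a)+\gamma V_k(s_a),\qquad V_{k+1}(s)=\max_{a\in\mc A}Q_k(s,a).
\end{equation}
We write $W_k(x)=r(x)+\gamma V_k(x)$, so that $Q_k(s,a)=W_k(s_a)$.

\begin{definition}[Greedy Paths and Success]
A path is \emph{$Q_k$-greedy} if it runs until it enters $\Ster$, or forever, and each of its actions maximizes $Q_k$; that is, $W_k(x_{j+1})=V_{k+1}(x_j)$ at every step. Ties may be broken arbitrarily. We call $Q_k$ \emph{successful} if every $Q_k$-greedy path from $s_0$ enters $\Ster$.
\end{definition}

We need two facts about \eqref{eq:svi}. The update preserves pointwise order and $V_1\ge0=V_0$, so by induction
\begin{equation}\label{eq:mono}
    0\le V_k\le V_{k+1}.
\end{equation}
Next, if $s=x_0,\dots,x_d=z$ is a path with $1\le d\le k+1$, then
\begin{equation}\label{eq:lower}
    V_{k+1}(s)\ge\gamma V_k(x_1)\ge\dots\ge\gamma^{d-1}V_{k+2-d}(x_{d-1})\ge\gamma^{d-1}r(z).
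\end{equation}
For $d=1$, this just says $V_{k+1}(s)\ge r(z)$.

\section{Intermediate States and Intermediate Rewards}\label{sec:states}

The subgoals form a set $\Sint=\{s_{i_1},\dots,s_{i_N}\}\subset\mc S\setminus\Ster$ of \emph{intermediate states}. The reward $r$ equals $B>0$ on $\Ster$, equals $B_I>0$ on $\Sint$, and vanishes elsewhere. In particular, $W_k=B$ on $\Ster$. We call the states of $\Sint\cup\Ster$ \emph{rewarded}. A state or set is \emph{directly reachable} from $s$ if some path from $s$ enters it without entering $\Sint$ at an earlier step.

\begin{assumption}[One-Way Intermediate States]\label{as:oneway}
No path returns to an intermediate state: $D(x,x)=\infty$ for all $x\in\Sint$.
\end{assumption}

\begin{assumption}[Minimum Distance]\label{as:dist}
The integer $h\ge1$ satisfies $D(x,\Sint\cup\Ster)\ge h$ for all $x\in\Sint$.
\end{assumption}

These are Assumptions 3.2 and 3.5 of \citet{zhai}. That paper defines $D(s,\Sint)$ as a minimum over the directly reachable intermediate states. This is the same number, since a shortest path to $\Sint$ does not enter $\Sint$ earlier. Its Assumption 3.3(b), on the number of intermediate states that a path to the goal must visit, will not be needed.

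All our conditions on the rewards are instances of one definition.

\begin{definition}[Ceiling]
A number $C$ is a \emph{ceiling} if
\begin{equation}\label{eq:ceiling}
    B_I+\gamma^hC\le C\qquad\text{and}\qquad B_I+\gamma^hB<C.
\end{equation}
\end{definition}

The two inequalities correspond to the two things that can follow an intermediate state: another intermediate state, or the goal. Lemma~\ref{lem:ceiling} shows that $W_k<C$ on $\Sint$ for every ceiling $C$ and every $k$.

\section{Main Results}\label{sec:main}

\subsection{Sparse Rewards and Single-Path Intermediate Rewards}

For completeness, we begin with the two preliminary results of \citet{zhai}. Our proofs of the main theorems do not use them.

\begin{proposition}[Sparse Rewards]\label{prop:sparse}
If $\Sint=\emptyset$ and $k\ge D(s_0,\Ster)-1$, then every $Q_k$-greedy path from $s_0$ is a shortest path to $\Ster$.
\end{proposition}

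\begin{proposition}[Single-Path Intermediate States]\label{prop:single}
Suppose that Assumption~\ref{as:oneway} holds and that every path from $s_0$ to $\Ster$ enters $s_{i_1},\dots,s_{i_N}$ in this order. If
\[
    k\ge\max\{D(s_0,s_{i_1}),D(s_{i_1},s_{i_2}),\dots,D(s_{i_N},\Ster)\}-1,
\]
then every $Q_k$-greedy path from $s_0$ is a shortest path to $\Ster$.
\end{proposition}

Both are proved in Appendix~\ref{app:props}.

\subsection{Multi-Path Intermediate Rewards}

\begin{theorem}[Finding the Closest $\Sint$]\label{thm:closest}
Suppose that Assumptions~\ref{as:oneway} and~\ref{as:dist} hold, and that
\begin{equation}\label{eq:cond1}
    \gamma+\gamma^h\le1\qquad\text{and}\qquad\frac{B}{B_I}<\frac{1-\gamma}{\gamma^{1+h}}.
\end{equation}
Let $s$ be a non-terminal state from which $\Ster$ is not directly reachable, and let $d=D(s,\Sint)$. Then for all $k\ge d-1$, every $Q_k$-greedy path from $s$ enters $\Sint$ at step $d$. Thus it goes by a shortest path to a closest directly reachable intermediate state.
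\end{theorem}

Condition \eqref{eq:cond1} says that $B_I/\gamma$ is a ceiling, so that no intermediate state is worth even one extra step. The proof is in Appendix~\ref{app:closest}.

The original theorem assumes either that $\gamma+\gamma^h\le1$ and $\frac{B}{B_I}<\frac1{1-\gamma^h}$, or that $\gamma+\gamma^h>1$ and $\frac1{1-\gamma^h}<\frac{B}{B_I}<\frac{1-\gamma}{\gamma^{1+h}}$. By the identity
\[
    \frac{1-\gamma}{\gamma^{1+h}}-\frac1{1-\gamma^h}=\frac{1-\gamma-\gamma^h}{\gamma^{1+h}(1-\gamma^h)},
\]
the first alternative implies \eqref{eq:cond1}, and the second is empty as printed. Its interval is nonempty exactly when $\gamma+\gamma^h<1$, which is presumably what was meant. Condition \eqref{eq:cond1} covers this corrected alternative too.

\begin{theorem}[Finding a Shortest Path to $\Ster$]\label{thm:terminal}
Suppose that Assumptions~\ref{as:oneway} and~\ref{as:dist} hold. Let $s$ be a non-terminal state whose distances $d=D(s,\Ster)$ and $d_I=D(s,\Sint)$ satisfy
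\begin{equation}\label{eq:cond2}
    \gamma^dB\ge\gamma^{d_I}\frac{B_I}{1-\gamma^h}\qquad\text{and}\qquad\gamma^dB>\gamma^{d_I}\bigl(B_I+\gamma^hB\bigr).
\end{equation}
Then for all $k\ge d-1$, every $Q_k$-greedy path from $s$ is a shortest path to $\Ster$.
\end{theorem}

For finite $d_I$, condition \eqref{eq:cond2} says that $\gamma^{d-d_I}B$ is a ceiling, so that no intermediate state can compete with the goal. The proof is in Appendix~\ref{app:terminal}.

The original theorem assumes, in logarithmic form, the first inequality of \eqref{eq:cond2} (strictly) when $\frac{B}{B_I}<\frac1{1-\gamma^h}$, and the second one otherwise. Now $\frac{B}{B_I}<\frac1{1-\gamma^h}$ is equivalent to $B_I+\gamma^hB<\frac{B_I}{1-\gamma^h}$. So the assumed inequality is always the one with the larger right-hand side, and it implies both. The original theorem further assumes that $\Ster$ is directly reachable from $s$ and that $d<d_I+h-1$. We need neither hypothesis.

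The two theorems leave open what happens at a state from which $\Ster$ is directly reachable but \eqref{eq:cond2} fails. Our argument shows that the agent still reaches the goal, whatever the sizes of the rewards.

\begin{proposition}[Success for Arbitrary Rewards]\label{prop:success}
Suppose that Assumption~\ref{as:oneway} holds, and let $r$ be any function that is positive on $\Sint\cup\Ster$ and zero elsewhere. Then $Q_k$ is successful whenever
\[
    k\ge\max_{s\in\{s_0\}\cup\Sint}D(s,\Sint\cup\Ster)-1.
\]
\end{proposition}

The proof is in Appendix~\ref{app:props}.

\section{Tightness of the Conditions}\label{sec:tight}

Conditions \eqref{eq:cond1} and \eqref{eq:cond2} are the weakest possible in terms of the parameters that they involve. For \eqref{eq:cond2} we show this in the range $d<d_I+h$, which contains the range of the original theorem.

\begin{proposition}[Tightness]\label{prop:tight}
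Fix $\gamma,h,B,B_I$. Suppose either that (a) $d\ge1$ is an integer and \eqref{eq:cond1} fails, or that (b) $d,d_I\ge1$ are integers with $d<d_I+h$ for which \eqref{eq:cond2} fails. Then there are an MDP, a state $s$ with these distances, and a $k\ge d$ that satisfy all other hypotheses of Theorem~\ref{thm:closest} in case (a), or of Theorem~\ref{thm:terminal} in case (b), but not its conclusion.
\end{proposition}

The examples are forks like the one in the introduction; see Appendix~\ref{app:tight}.

\section{Related Works and Discussion}\label{sec:discussion}

\subsection{Related Works}\label{sec:related}

\paragraph{The Original Proofs}
\citet[Appendices A.4 and A.5]{zhai} treat small and large $k$ separately in each theorem. For small $k$, they use exact formulas for $V_k$ (their Lemmas B.1 and B.3). The second formula takes an induction with three cases, two of which split over three classes of actions. For large $k$, they bound the return of a path by a geometric sum and maximize over the number of its intermediate states, with two further cases according to $B/B_I$. They then check that the hypotheses persist after each greedy step. The thresholds $B_I/(1-\gamma^h)$ and $B_I+\gamma^hB$ come from their maximization, and our definition of a ceiling is built from them.

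\paragraph{Policy Improvement}
If a Bellman update does not decrease a value function, then the greedy policy earns at least that value. This principle underlies policy iteration \citep{howard,sutton}, and a convenient statement is Lemma 4.17 of \citet{sidford}. Our Lemma~\ref{lem:first} is its deterministic form, stopped at the first reward. Lemma~\ref{lem:ceiling} follows the familiar pattern of a discrete maximum principle. We claim neither technique as new. Our contribution is the observation that they replace the whole case analysis.

\paragraph{Reward Design and Planning Horizons}
\citet{bertram} describe optimal values of deterministic MDPs through peaks at the rewarded states, discounted by distance. The same picture, at a finite horizon, lies behind \eqref{eq:key} and our proof of Proposition~\ref{prop:single}. \citet{sowerby} design rewards, including subgoal rewards, that need little lookahead. \citet{laidlaw} study MDPs in which a few iterations, started from the Q-function of the random policy, make the greedy policy optimal.

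\subsection{Discussion}

Two choices make the proof short. First, we follow the greedy path all the way to its first reward and make a single comparison there. We therefore never sort actions into correct and incorrect ones, and we use \eqref{eq:cond2} only at the starting state. Second, a ceiling bounds $W_k$ for all $k$ and all reward ratios at once, so no cases arise.

\subsection{Future Works}

The argument uses nonnegative rewards in \eqref{eq:mono} and \eqref{eq:lower}, and it uses deterministic transitions throughout. It would be interesting to know what remains true with penalties or with random transitions.

\appendix

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:tight}}

The main theorems use two lemmas, both proved in Appendix~\ref{app:lemmas}. Lemma~\ref{lem:first} gives \eqref{eq:key}, and Lemma~\ref{lem:ceiling} gives $W_k<C$ on $\Sint$ for every ceiling $C$.

\subsection{Proof of Theorem~\ref{thm:closest}}\label{app:closest}

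\begin{proof}
Since $\Ster$ is reachable from $s$ but not directly, $d$ is finite. Apply Lemma~\ref{lem:first} with $z$ a closest intermediate state. The first rewarded state $y$ that the greedy path enters, at step $t$, is not terminal. So $y\in\Sint$ and $t\ge d$. By \eqref{eq:cond1}, $B_I/\gamma$ is a ceiling, and hence \eqref{eq:key} and Lemma~\ref{lem:ceiling} give
\[
    \gamma^dB_I\le\gamma^tW_k(y)<\gamma^{t-1}B_I.
\]
Thus $t<d+1$, and so $t=d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:terminal}}\label{app:terminal}

\begin{proof}
Apply Lemma~\ref{lem:first} with $z$ a closest terminal state. The greedy path enters a first rewarded state $y$ at a step $t$ with
\[
    \gamma^dB\le\gamma^tW_k(y).
\]
If $y\in\Sint$, then $d_I\le t$, and $C=\gamma^{d-d_I}B$ is a ceiling by \eqref{eq:cond2}. Lemma~\ref{lem:ceiling} then gives $\gamma^tW_k(y)<\gamma^{d_I}C=\gamma^dB$, a contradiction. So $y\in\Ster$ and $W_k(y)=B$, whence $t\le d$.
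\end{proof}

\subsection{Proofs of Propositions~\ref{prop:sparse}, \ref{prop:single} and~\ref{prop:success}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
This is Theorem~\ref{thm:terminal} with $\Sint=\emptyset$ and $d_I=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Merge the terminal states into one state $s_{i_{N+1}}$, which changes no values, and put $s_{i_0}=s_0$. Every path from $s_0$ to the goal splits into legs from $u=s_{i_{j-1}}$ to $z=s_{i_j}$, for $j=1,\dots,N+1$. It suffices to show that a greedy path from $u$ enters $z$ at step $D(u,z)$.

Let $U$ be the set of states that paths from $u$ enter up to and including their first rewarded state. The only rewarded state in $U$ is $z$, because any finite path from $u$ is part of a path from $s_0$ to the goal, and that path enters each intermediate state once and in order. Put $\delta(z)=0$ and $\delta(x)=D(x,z)<\infty$ for $x\in U\setminus\{z\}$. For $\ell\ge0$, let
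\[
    g_\ell(m)=\gamma^mW_{\ell-m}(z)\quad(0\le m\le\ell),\qquad g_\ell(m)=0\quad(m>\ell).
\]
By \eqref{eq:mono} and $r(z)>0$, the function $g_\ell$ decreases strictly until it reaches $0$ at $m=\ell+1$. We claim that $W_\ell(x)=g_\ell(\delta(x))$ on $U$. This is clear if $\ell=0$ or $x=z$. Otherwise all successors of $x$ lie in $U$, and induction on $\ell$ gives
\[
    W_\ell(x)=\gamma\max_aW_{\ell-1}(x_a)=\gamma g_{\ell-1}(\delta(x)-1)=g_\ell(\delta(x)).
\]
Hence from $x=u$ or $x\in U\setminus\{z\}$ with $D(x,z)\le k+1$, every $Q_k$-greedy step leads to a state of $U$ with $\delta=D(x,z)-1$. Since $D(u,z)\le k+1$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:success}]
The proofs of \eqref{eq:mono}, \eqref{eq:lower} and Lemma~\ref{lem:first} do not use the sizes of the positive rewards. By that lemma, a greedy path at $s_0$ or at an intermediate state goes on to enter a rewarded state. It can enter $\Sint$ at most $N$ times, so it enters $\Ster$.
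\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
In case (a), put $C=B_I/\gamma$ and $m=d+1$. In case (b), put $C=\gamma^{d-d_I}B$ and $m=d_I$. In both cases $C$ is not a ceiling. Consider the sums that \citet{zhai} use as upper bounds,
\[
    f(n)=B_I\bigl(1+\gamma^h+\dots+\gamma^{(n-1)h}\bigr)+\gamma^{nh}B.
\]
Since $f(1)=B_I+\gamma^hB$ and $f(n)\to B_I/(1-\gamma^h)$, some $n\ge1$ has $f(n)\ge C$. Set $k=m+nh$, so that $k>d$.

Let $s$ have two actions, which lead into disjoint directed chains with no further choices. The right chain enters intermediate states at steps $m,m+h,\dots,m+(n-1)h$ and a terminal state at step $k$. In case (a), the left chain enters an intermediate state at step $d$ and a terminal state at step $k+2$. In case (b), it enters a terminal state at step $d$ and has no intermediate state. Both assumptions hold, and the distances are as required.

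The $Q_k$-value of each action is the discounted reward of the first $k+1$ steps of its chain. This is $\gamma^{m-1}C$ on the left and $\gamma^{m-1}f(n)$ on the right, so the right chain is $Q_k$-greedy. In case (a) it first enters $\Sint$ at step $d+1$, and in case (b) it enters $\Ster$ at step $k>d$.
\end{proof}

To meet Assumption 3.3(b) of \citet{zhai} as well, join $s_0$ to $s$ by a chain with sufficiently many well-spaced intermediate states. This changes no value at $s$.

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}[The First Reward on a Greedy Path]\label{lem:first}
Let $s$ be a non-terminal state with $V_{k+1}(s)>0$. Then every $Q_k$-greedy path from $s$ enters a rewarded state. If the first one is $y$, entered at step $t$, then
\begin{equation}\label{eq:first}
    V_{k+1}(s)\le\gamma^{t-1}W_k(y).
\end{equation}
In particular, this applies if some rewarded state $z$ has $d=D(s,z)\le k+1$, and then $\gamma^dr(z)\le\gamma^tW_k(y)$.
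\end{lemma}

\begin{proof}
Let $s=x_0,x_1,\dots$ be the path. If $x_j$ is unrewarded, then the path continues, and \eqref{eq:mono} gives
\[
    W_k(x_j)=\gamma V_k(x_j)\le\gamma V_{k+1}(x_j)=\gamma W_k(x_{j+1}).
\]
So $0<V_{k+1}(s)=W_k(x_1)\le\gamma^{t-1}W_k(x_t)$ whenever $x_1,\dots,x_{t-1}$ are unrewarded. As $W_k$ is bounded, this cannot hold for all $t$. Hence the path enters a rewarded state, and \eqref{eq:first} holds at the first one. The last sentence of the lemma follows from \eqref{eq:lower}.
\end{proof}

\begin{lemma}[Ceilings Bound the Intermediate States]\label{lem:ceiling}
Suppose that Assumptions~\ref{as:oneway} and~\ref{as:dist} hold, and let $C$ be a ceiling. Then $W_k(x)<C$ for all $x\in\Sint$ and all $k\ge0$.
\end{lemma}

\begin{proof}
Suppose that $x\in\Sint$ has $W_k(x)\ge C$. Since $C>B_I$, we have $V_{k+1}(x)\ge V_k(x)>0$. By Lemma~\ref{lem:first}, a greedy path from $x$ enters a first rewarded state $y$, and it does so at a step $t\ge h$ by Assumption~\ref{as:dist}. By \eqref{eq:first},
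\[
    C\le W_k(x)\le B_I+\gamma V_{k+1}(x)\le B_I+\gamma^hW_k(y).
\]
The second inequality of \eqref{eq:ceiling} shows that $W_k(y)\ne B$, so $y\in\Sint$. The first shows that $W_k(y)\ge C$. We may therefore repeat the argument from $y$, indefinitely. This produces a path that enters the finite set $\Sint$ infinitely often, contrary to Assumption~\ref{as:oneway}.
\end{proof}

\end{document}
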